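\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{The Exact Minimax Risk for the Singular Values in Low-Rank Tensor-Variate Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taki, Ghassemi, Sarwate and Bajwa bound the minimax risk of low-rank matrix logistic regression from below by a parameter count, and propose an extension to tensors with orthonormal factors and a diagonal core. For order $K$, side $m$ and rank $r$, the core holds only $r$ of the roughly $Krm$ parameters. We show that for $K\ge3$ and bounded energy, estimating the core alone is as hard, up to a constant factor, as estimating the whole tensor. When $1\ll r\ll m$ and the energy is on the scale of the error, we find the limiting minimax risk of the core in closed form. The limit involves the detection threshold of the spiked tensor model, and for $K=3$ it changes as $r$ crosses $\sqrt m$. The lower bound holds because, below that threshold, the data reveal nothing about the core except possibly its norm.
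\end{abstract}

\section{Introduction}
Logistic regression (LR) models a binary response by applying the function $s(z)=1/(1+e^{-z})$ to a linear form in the covariates. With responses coded as $y_i\in\{-1,1\}$ and array-valued covariates $X_i$, the model is
\begin{equation}\label{model}
\bbP(y_i=y\mid X_i)=s\bigl(y\ip{B}{X_i}\bigr),\qquad i=1,\dots,n.
\end{equation}
The array $B$ often has many more than $n$ entries, so it is assumed to have low rank.

Taki, Ghassemi, Sarwate and Bajwa \cite{taki21} study \eqref{model} for an $m_1\times m_2$ matrix $B=B_1GB_2^T$ of rank $r$. They pack the two factors and the diagonal core $G$ separately and apply Fano's inequality. The factors contribute about $r(m_1+m_2)$ to the numerator of their lower bound, and the core contributes about $r$. They conclude by proposing the same approach for tensors with $K$ orthonormal factors and a diagonal core.

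We ask how far the contribution of the core can be raised in that tensor model. For $K\ge3$ and side $m$, it can be raised from $r$ to $rm$, which is the order of the risk for the whole tensor. We also identify the best possible constant. No packing of cores with known factors can show this, since that is an $r$-dimensional problem.

Several earlier works are close to this question. Order-wise lower bounds for the whole coefficient in tensor generalized linear models appear in \cite{taki23}, and the role of the energy in vector LR is studied in \cite{hsu,chenmaz}. For a matrix in additive Gaussian noise, Th\'epaut and Verzelen \cite{tv} find the minimax rate for the singular values under a bound on the operator norm. They gain a logarithmic factor over plug-in estimators by estimating many spectral moments. Our results exclude such a gain in the tensor model. Auddy and Yuan \cite{ay} give perturbation bounds for the tensors considered here, which yield upper bounds of the right order. Detection thresholds for a Gaussian tensor with one spike, or a fixed number of spikes, are studied in \cite{pwb,lesieur,jlm,chl}, and the mutual information of asymmetric spikes is computed in \cite{bmm,cmx}. To our knowledge, the minimax risk for a growing number of tensor singular values had not been determined, either in LR or in additive noise.

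Our lower bound changes the singular values two at a time and controls each change by a conditional second moment, a method used for spiked tensors in \cite{pwb}. Our upper bound starts from the linear statistic of \cite{pv}. It estimates a relative entropy as a function of added noise and inverts that function. Both bounds use the fact that $o(m)$ spikes decouple; for matrices, a result of this kind is in \cite{hk}.

\section{Model and Problem Formulation}
We write $\circ$ for the outer product and $\norm{\cdot}$ for the Euclidean, Frobenius or $L^2$ norm. The spectral norm $\norm{T}_{\op}$ is the maximum of $\ip{T}{u_1\circ\dots\circ u_K}$ over unit vectors $u_k$. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum, and $\TV$ is total variation distance. Logarithms are natural, and $Z$ is a tensor with independent standard normal entries. The order $K\ge3$ is fixed. Positive constants $c,C$ depend only on $K$ unless stated otherwise.

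We observe $n$ independent pairs from \eqref{model}, where $X_i\in(\R^m)^{\otimes K}$ has independent $\mathcal N(0,\sigma^2)$ entries. As proposed in \cite[Sec.~V]{taki21}, the coefficient has the form
\begin{equation}\label{odeco}
B=\sum_{h=1}^r\lambda_h\,u_{h1}\circ\dots\circ u_{hK},\qquad \lambda_1\ge\dots\ge\lambda_r\ge0,
\end{equation}
where $u_{1k},\dots,u_{rk}$ are orthonormal for each mode $k$. The vector $\lambda$ of \emph{weights} is the diagonal of the core. It lists the leading singular values of the mode-one unfolding of $B$, so it is determined by $B$. We say that the factors are \emph{Haar} if the $K$ orthonormal frames are independent and uniformly distributed.

Let $\mathcal B_d$ be the set of tensors \eqref{odeco} with $\norm B<d$. The minimax risks for the tensor and for its core are
\[
\varepsilon^*=\inf_{\widehat B}\sup_{B\in\mathcal B_d}\E\norm{\widehat B-B}^2,\qquad
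\varepsilon_G^*=\inf_{\widehat\lambda}\sup_{B\in\mathcal B_d}\E\norm{\widehat\lambda-\lambda}^2 .
\]
Mirsky's inequality for singular values gives $\varepsilon_G^*\le\varepsilon^*$. We may assume that estimates have norm at most $d$. Their risk is then continuous in $B$, so requiring $\lambda_r>0$ would change neither quantity.

\section{Minimax Risk for the Core in Low-Rank Tensor Logistic Regression}
The answer involves a threshold and two elementary functions. Put
\begin{equation}\label{beta}
\varphi(q)=-q-\log(1-q),\qquad \beta=\beta_K=\min_{0<q<1}\frac{K\varphi(q)}{q^K},\qquad \tau=\frac{4\beta m}{n\sigma^2}.
\end{equation}
For example, $\beta_3\approx4.37$. For $E\in(0,1]$ and $\ell=\log(1/E)$, put
\[
\psi_1(E)=\frac{E\ell}{4+\ell},\qquad
\psi_0(E)=\begin{cases}\psi_1(E),&\ell\ge4,\\ E(4+\ell)/16,&\ell\le4.\end{cases}
\]
The function $\psi_1$ increases up to $\alpha_*=e^{2-2\sqrt2}$ and decreases afterwards.

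\subsection{Main Result}
\begin{theorem}\label{exact}
Suppose that $r\to\infty$, $r/m\to0$, $n/(rm)\to\infty$ and $d^2/(r\tau)\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $r^2/m^{K-2}\to0$, which is automatic for $K\ge4$, then
$\varepsilon_G^*/(r\tau)\to\psi_0(\alpha\wedge1)$.
\item[(ii)] If $K=3$ and $r^2/m\to\infty$, then
$\varepsilon_G^*/(r\tau)\to\psi_1(\alpha\wedge\alpha_*)$.
\end{enumerate}
\end{theorem}
In particular, for $\alpha\ge1$, case (i) gives
\[
\varepsilon_G^*=(1+o(1))\,\frac{\beta_K\,rm}{n\sigma^2}.
\]
In case (ii) this value is multiplied by $4(3-2\sqrt2)e^{2-2\sqrt2}\approx0.30$. The order of the risk can be stated without asymptotics.

\begin{theorem}\label{finite}
For all $1\le r\le m$, $n\ge1$ and $\sigma d\le1$,
\[
c\min\Bigl\{d^2,\frac{rm}{n\sigma^2}\Bigr\}\le\varepsilon_G^*\le\varepsilon^*\le C\min\Bigl\{d^2,\frac{rm}{n\sigma^2}\Bigr\}.
\]
The lower bound also holds when $\sigma d>1$.
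\end{theorem}

\subsection{Roadmap for Theorem \ref{exact}}
We determine which features of $\lambda$ the data reveal. Consider two weights below $\sqrt\tau$, and let the factors be Haar. Even if all other terms of \eqref{odeco} are known, moving energy between these two weights changes the law of the data by only $O(m^{2-K})$. Any two cores with equal energy are joined by fewer than $r$ such moves, and $rm^{2-K}\to0$. Removing a weight costs $O(m^{1-K/2})$, so in case (i) the energy is hidden too.

Conversely, $\lambda\vee\sqrt\tau$ can be estimated with squared error $o(r\tau)$, and in case (ii) the energy can be estimated as well. The risk is therefore the squared radius of a set of sorted vectors in $[0,\sqrt\tau]^r$, whose energy is bounded in case (i) and fixed in case (ii). These squared radii give $\psi_0$ and $\psi_1$.

\section{Proof of Main Result}
By rescaling, we take $\sigma=1$ throughout the proofs. We first relate LR to additive noise. For later use, allow the logit to be $a+\ip BX$, with a random offset $a$ independent of $X$. Let $\bar B=B/\norm B$, or any unit tensor if $B=0$. Then
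\begin{equation}\label{Y}
Y:=\frac1{\sqrt n}\sum_{i=1}^ny_iX_i=2\sqrt n\,\mu B+Z+\chi\bar B,\qquad \mu=\E s'(a+\ip BX)\in(0,\tfrac14],
\end{equation}
where $\chi$ is centered and sub-Gaussian with an absolute constant. Indeed, the part of $Y$ orthogonal to $\bar B$ is standard Gaussian, and we complete it to $Z$ with an independent normal coordinate. The variables $y_i\ip{\bar B}{X_i}$ are sub-Gaussian, and Gaussian integration by parts gives their mean $2\mu\norm B$. We never need $\chi$ and $Z$ to be independent.

For $\theta\in\R_+^r$, let $T_\theta$ have weights $\sqrt m\,\theta$ and Haar factors. Define
\[
F_\theta(Y)=\log\E_{T_\theta}\exp\bigl(\ip Y{T_\theta}-m\norm\theta^2/2\bigr),\qquad D_m(\theta)=\E F_\theta(T_\theta+Z).
\]
These are the log-likelihood ratio and the relative entropy of $T_\theta+Z$ with respect to $Z$. The function $F_\theta$ is $\sqrt m\norm\theta$-Lipschitz and is invariant under orthogonal maps in each mode. Relative entropy is nonnegative, so every fixed $T$ with weights $\sqrt m\,\theta$ satisfies
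\begin{equation}\label{gibbs}
\E F_\gamma(T+Z)\le D_m(\theta)\quad\text{for all }\gamma,\text{ with equality for }\gamma=\theta.
\end{equation}

We use two published results.

\begin{fact}[Chen, Mourrat and Xia]\label{cmx}
For $r=1$ and each $x\ge0$,
\[
\lim_{m\to\infty}\frac{D_m(\sqrt x)}m=f(x):=\frac12\max_{0\le q<1}\bigl\{xq^K-K\varphi(q)\bigr\}.
\]
\end{fact}
This is a special case of \cite[Thm.~1.1]{cmx}. That theorem concerns an $m\times K$ signal of norm at most $\sqrt{mK}$. It assumes that the free energy concentrates locally uniformly, and that the free energy of the linear channel has a $C^1$ limit $\Psi$. For the outer product of the columns, it gives the limit
\[
\sup_{Q\succeq0}\inf_{H\succeq0}\Bigl\{\frac x2\prod_kQ_{kk}-\ip QH+\Psi(H)\Bigr\}.
\]
For independent spherical columns, the first assumption follows from Lipschitz concentration on spheres and in Gauss space. Also, $\Psi(H)=\operatorname{tr}H-\frac12\log\det(I+2H)$, as for Gaussian columns. The infimum equals $\frac x2\prod_kQ_{kk}+\frac12\operatorname{tr}Q+\frac12\log\det(I-Q)$ when $Q\prec I$, and $-\infty$ otherwise. Hadamard's inequality, the AM--GM inequality and convexity of $\varphi$ reduce the supremum to $Q=qI$. Note that $f$ vanishes exactly on $[0,\beta]$.

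\begin{fact}[{Auddy and Yuan \cite[Thm.~2.4]{ay}}]\label{ay}
Let $T,T'$ have the form \eqref{odeco}, padded to $m$ terms with zero weights, and let $\epsilon=\norm{T-T'}_{\op}$. Their terms can be matched so that $|\lambda_h-\lambda_h'|\le17\epsilon$ and $\lambda_h\sin\angle(u_{hk},u'_{hk})\le17\epsilon$ for all $h,k$.
\end{fact}

The proof rests on four lemmas, which are proved in the Appendix. The first extends Fact~\ref{cmx} to every sublinear rank.

\begin{lemma}\label{add}
If $r/m\to0$, then, uniformly over $\theta\in\R_+^r$,
\[
D_m(\theta)=m\sum_{h=1}^rf(\theta_h^2)+o(m)\,(r+\norm\theta^2).
\]
\end{lemma}

The second concerns an experiment with only two unknown terms. Let $m/2\le m'\le m$. We observe $n$ independent copies of $(a,X,y)$. Here $a\sim\mathcal N(0,v)$, $X$ is an independent standard Gaussian tensor of side $m'$, and $y$ has logit $a+\ip\Delta X$, where $\norm\Delta^2=L>0$. Let $\mathbb Q$ be the law obtained when $\ip\Delta X$ in the logit is replaced by fresh $\mathcal N(0,L)$ noise. Let $\Lambda_\Delta$ be the likelihood ratio of the sample with respect to $\mathbb Q$.

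Define $M=\E_\Delta\Lambda_\Delta$, where $\Delta$ has Haar factors and two fixed weights with $\lambda_1^2+\lambda_2^2=L$. We allow the second term to be absent. Define $M_*$ in the same way, with $\Delta$ uniform on the entire sphere of radius $\sqrt L$. Put $t=nL/4$, and take norms of likelihood ratios under $\mathbb Q$.

\begin{lemma}\label{two}
There is $\delta\in(0,1)$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(a)] If $t\le\delta m$, then $\norm{M-M_*}_1\le Cm^{2-K}$ and $\norm{M-1}_1\le1$.
\item[(b)] Fix $\eta\in(0,1)$. Suppose that $m\to\infty$, $m'/m\to1$, $v+L\to0$ and $\lambda_1^2,\lambda_2^2\le(1-\eta)\tau$. Then, for large $m$,
\[
\norm{M-M_*}_1\le Cm^{2-K},\qquad\norm{M-1}_1\le Cm^{1-K/2}.
\]
\end{enumerate}
\end{lemma}

Let $\bar P_\lambda$ be the law of the sample in \eqref{model} when $B$ has weights $\lambda$ and Haar factors.

\begin{corollary}\label{blind}
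Let $r\le m/2$, and let $\lambda,\lambda'\in\R_+^r$ have equal norms.
\begin{enumerate}
\item[(a)] If all their squared entries are at most $2\delta m/n$, then $\TV(\bar P_\lambda,\bar P_{\lambda'})\le Crm^{2-K}$.
\item[(b)] Suppose that $r/m\to0$, $\norm\lambda\to0$, and all squared entries are at most $(1-\eta)\tau$. Then the same bound holds for large $m$, and $\TV(\bar P_\lambda,\bar P_0)\le Crm^{1-K/2}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
First suppose that $\lambda$ and $\lambda'$ differ in only two entries. Condition on the factors of all other terms. In each mode, the two remaining vectors are Haar in a complement of dimension $m'=m-r+2$. Let $\mathcal E$ be the tensor product of these complements.

The known terms contribute a Gaussian offset $a$ that is independent of the projection $X_{\mathcal E}$. Given $(a,X_{\mathcal E},y)$, the rest of $X$ can be generated without knowing the two hidden terms. Thus Lemma~\ref{two} applies, with the same $M_*$ for both weight vectors. The distance between the two laws is at most $Cm^{2-K}$.

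In general, choose entries with $\lambda_h^2>\lambda_h'^2$ and $\lambda_j^2<\lambda_j'^2$. Transfer energy from $h$ to $j$ until one of them reaches its target. This preserves the bound on the entries, and at most $r-1$ transfers turn $\lambda$ into $\lambda'$.

For the last claim, replace the terms of the logit one at a time by independent Gaussian noise of the same variance. Noise from earlier steps is included in $a$. Each step costs at most $\norm{M-1}_1$. At the end, $y$ is a fair coin independent of $X$, which is the law $\bar P_0$.
\end{IEEEproof}

The third lemma shows that the relative entropies at lower signal strengths determine the weights above the threshold.

\begin{lemma}\label{invert}
Fix $A>0$. Consider sequences of sorted vectors $\theta,\theta'\in\R_+^r$ with $\norm\theta^2,\norm{\theta'}^2\le Ar$ and $\norm{\theta-\theta'}_\infty\le A$. If
\[
\int_0^1\Bigl|\sum_hf(u\theta_h^2)-\sum_hf(u\theta_h'^2)\Bigr|\,du=o(r),
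\]
then $\norm{\theta\vee\sqrt\beta-\theta'\vee\sqrt\beta}^2=o(r)$.
\end{lemma}

The fourth measures the remaining uncertainty. Let $\mathcal M_E$ be the set of nonincreasing functions $x:[0,1]\to[0,1]$ with $\norm x^2\le E$. For $\zeta\in[E,1]$, let $x_\zeta=\sqrt{E/\zeta}\,\one_{[0,\zeta]}$. The variance of a random function $x$ means $\E\norm{x-\E x}^2$.

\begin{lemma}\label{radius}
Let $E\in(0,1]$.
\begin{enumerate}
\item[(a)] There are functions $w_0,w_1$ such that every $x\in\mathcal M_E$ satisfies
\[
\norm{x-w_0}^2\le\psi_0(E),\qquad\norm{x-w_1}^2\le\psi_1(E)+E-\norm x^2.
\]
\item[(b)] Some law on $\{x_\zeta\}$ has variance $\psi_1(E)$, and some law on $\{x_\zeta\}\cup\{0\}$ has variance $\psi_0(E)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{exact}]
Write $\alpha_m=d^2/(r\tau)$. The assumptions imply $d\to0$. We identify vectors in $\R^r$ with step functions on $[0,1]$, which divides squared norms by $r$.

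\emph{Lower bound.} Fix $0<E\le\alpha\wedge1$ and $\eta\in(0,1)$. To $x_\zeta$ assign the weight vector with $\lceil\zeta r\rceil$ equal nonzero entries and energy $(1-\eta)Er\tau$. To the zero function assign the zero vector. All squared weights are at most $(1-\eta)\tau$, and the energies are eventually below $d^2$.

In case (i), use the prior of variance $\psi_0(E)$ from Lemma~\ref{radius}, with Haar factors. By Corollary~\ref{blind}(b), all the laws $\bar P_\lambda$ are uniformly within $o(1)$ of $\bar P_0$. The loss is at most $4d^2$, so the Bayes risk is at least the prior variance of $\lambda$ minus $o(d^2)$. This equals $((1-\eta)\psi_0(E)+o(1))r\tau$. Take $E=\alpha\wedge1$ and let $\eta\to0$.

In case (ii), use the prior of variance $\psi_1(E)$. Its weight vectors have equal energy, so their laws are within $O(r/m)$ of each other. The same argument applies with $E=\alpha\wedge\alpha_*$.

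\emph{Upper bound.} All estimates below are uniform over $\mathcal B_d$. By \eqref{Y}, $Y=T+Z+\chi\bar B$, where $T$ has weights $\sqrt m\,\theta$ and
\[
\theta=4\mu\sqrt{\beta/\tau}\,\lambda,\qquad \norm\theta^2\le\alpha_m\beta r.
\]
Since $4\mu\to1$, it suffices to estimate $\theta$ with mean squared error at most $(\psi+o(1))\beta r$, where $\psi$ is the claimed limit. We use three statistics.

First, let $\widehat T$ minimize $\norm{Y-\widehat T}_{\op}$ over tensors of the form \eqref{odeco}, and let $\sqrt m\,\widehat\theta$ be its weights. A standard net argument gives $\E\norm Z_{\op}^2\le Cm$, and $\norm Z_{\op}\le C\sqrt m$ with probability tending to one. Sorting does not increase the $\ell_\infty$ distance, so Fact~\ref{ay} gives, with probability tending to one,
\begin{equation}\label{c1}
\norm{\widehat\theta-\theta}_\infty\le C.
\end{equation}

Second, let $\Gamma$ be a $1$-net of $\{\gamma\in\R_+^r:\norm\gamma^2\le\alpha_m\beta r\}$ with $\log|\Gamma|=O(r\log r)$. Draw an independent standard Gaussian tensor $Z'$, and put
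\[
\widehat D(u)=\max_{\gamma\in\Gamma}F_\gamma\bigl(\sqrt u\,Y+\sqrt{1-u}\,Z'\bigr),\qquad 0\le u\le1.
\]
Each $F_\gamma$ is $O(\sqrt{rm})$-Lipschitz. By Gaussian concentration, $\widehat D(u)$ differs from $\max_\gamma\E F_\gamma(\sqrt u\,T+Z)$ by $O(r\sqrt{m\log r})=o(rm)$ in $L^1$. By \eqref{gibbs}, this maximum is at most $D_m(\sqrt u\,\theta)$. It is at least $D_m(\gamma)-O(m\sqrt r)$, where $\gamma$ is the net point nearest to $\sqrt u\,\theta$.

Since $f$ is $\frac12$-Lipschitz, Lemma~\ref{add} shows that both bounds equal $m\sum_hf(u\theta_h^2)+o(rm)$. Hence there is a deterministic sequence $\epsilon_m\to0$ such that, with probability tending to one,
\begin{equation}\label{c2}
\int_0^1\Bigl|\widehat D(u)-m\sum_hf(u\theta_h^2)\Bigr|\,du\le\epsilon_mrm.
\end{equation}

Third, $\norm Y^2=m^K+m\norm\theta^2+O_P(m^{K/2})$. In case (ii) we may therefore also require
\begin{equation}\label{c3}
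\bigl|\norm Y^2-m^K-m\norm\theta^2\bigr|\le\epsilon_mrm.
\end{equation}

Let $\mathcal C$ consist of the sorted vectors in $\R_+^r$ of squared norm at most $\alpha_m\beta r$ that satisfy these conditions in place of $\theta$. Output the center of the smallest ball containing $\mathcal C$, or zero if $\mathcal C$ is empty. The loss is always $O(r)$, so it remains to bound the radius of $\mathcal C$ when $\theta\in\mathcal C$.

Put $b=\sqrt\beta$ and write each $\theta'\in\mathcal C$ as $(\theta'-b)_++\theta'\wedge b$. By Lemma~\ref{invert}, the first summand is within $o(\sqrt r)$ of $(\theta-b)_+$, uniformly over $\mathcal C$. The step function of $(\theta'\wedge b)/b$ lies in $\mathcal M_{\alpha_m\wedge1}$. Apply Lemma~\ref{radius}(a), projecting $w_0$ onto the step functions. The squared radius is at most $(\psi_0(\alpha\wedge1)+o(1))\beta r$, which proves (i).

In case (ii), use \eqref{c3} and the identity
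\[
\norm{\theta'\wedge b}^2=\norm{\theta'}^2+r\beta-\norm{\theta'\vee b}^2.
\]
They show that the energies of these step functions are all within $o(1)$ of their supremum $E\le\alpha_m\wedge1$. Using $w_1$, the squared radius is at most $(\psi_1(E)+o(1))\beta r$, where $\psi_1(0)=0$. Finally, $\psi_1(E)\le\psi_1(\alpha_m\wedge\alpha_*)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{finite}]
Let $k=\lfloor c_0r\rfloor$ for a small constant $c_0\le1/4$. If $k\ge1$, put $x=\min\{d^2/(4k),\delta m/n\}$. Compare $2k$ weights equal to $\sqrt x$ with $k$ weights equal to $\sqrt{2x}$. These vectors have equal energy and squared distance at least $kx$. By Corollary~\ref{blind}(a) with rank $2k$, their laws are within $2Ck/m\le1/2$. Le Cam's two-point bound gives $\varepsilon_G^*\ge ckx$.

If $k=0$, then $r<1/c_0$. Compare zero with a single weight whose square is $\min\{d^2/2,4\delta m/n\}$. Lemma~\ref{two}(a) with $v=0$ bounds the total variation distance by $1/2$, and the lower bound follows again.

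For the upper bound, let $T=2\sqrt n\,\mu B$ and define $\widehat T$ as above. Then $\epsilon=\norm{T-\widehat T}_{\op}$ satisfies $\E\epsilon^2\le Cm$. Match the terms by Fact~\ref{ay}. If $\lambda_h(T)\le C\epsilon$, both matched terms have norm $O(\epsilon)$. Otherwise, testing $T-\widehat T$ against $u_{h1}\circ\widehat u_{h2}\circ\dots\circ\widehat u_{hK}$ shows that $\prod_k\ip{u_{hk}}{\widehat u_{hk}}>0$. After an even number of sign changes, the difference of the two terms then telescopes into $K+1$ rank-one tensors of norm $O(\epsilon)$.

Thus $T-\widehat T$ is a sum of $O(r)$ rank-one tensors of norm $O(\epsilon)$. Taking the inner product with $T-\widehat T$ gives $\norm{T-\widehat T}^2\le Cr\epsilon^2$. The map $B\mapsto2\mu B$ is radial, with profile $R\mapsto\E[g\tanh(Rg/2)]$ for $g\sim\mathcal N(0,1)$. The derivative of this profile is bounded below on $[0,1]$. Projecting $\widehat T/\sqrt n$ onto the image of the unit ball and applying the Lipschitz inverse gives risk $Crm/n$. The zero estimator has risk at most $d^2$.
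\end{IEEEproof}

\section{Discussion and Conclusion}
Theorem~\ref{finite} shows that the order $rm/n$ anticipated in \cite{taki21} is correct and cannot be raised at fixed $K$ and bounded energy. It also shows that the $r$ entries of the core already force an error of that order.

Theorem~\ref{exact} shows that the constant is not a parameter count. The Fisher information at zero is $\sigma^2/4$ per entry. Counting parameters thus suggests a risk of $4r/(n\sigma^2)$ for the core and about $4Krm/(n\sigma^2)$ for the tensor. The ratio $\beta_K/K$ tends to infinity, as one sees by splitting \eqref{beta} at $q=1-K^{-1/2}$. For large $K$, the core alone therefore costs more than the count assigns to the whole tensor.

The least favorable cores are flat, with a random rank that is log-uniform apart from two endpoint atoms. For $\alpha\le e^{-4}$, both cases give the relative risk
\[
\frac{\varepsilon_G^*}{d^2}\longrightarrow\frac{\log(1/\alpha)}{4+\log(1/\alpha)}.
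\]
Since $\alpha$ is proportional to $n$, additional samples help only logarithmically in this range.

The assumption $K\ge3$ is essential to the argument. For matrices the cost $m^{2-K}$ of a transfer does not vanish, in agreement with the moment estimators of \cite{tv}. We have also assumed equal side lengths and no intercept, and our estimator is not computationally efficient. For a fixed radius $d$, the lower bounds of Theorem~\ref{exact} with $\alpha=1$ remain valid by monotonicity, but we have not determined the exact constant there. The window $r\asymp\sqrt m$ for $K=3$ is also left open.

\section{Appendix}
\begin{IEEEproof}[Proof of Lemma \ref{add}]
Assume that $\theta$ is sorted. For a random tensor $T$, write $I(T)$ for the mutual information between $T$ and $T+Z$. Then $I(T_\theta)=m\norm\theta^2/2-D_m(\theta)$. Recall that $I(T)\le\E\norm T^2/2$ and that $x\mapsto I(\sqrt x\,T)$ is concave and nondecreasing \cite{gsv}.

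Let $J_m(x)$ be the information for one term of weight $\sqrt{mx}$, and let $j(x)=x/2-f(x)$. By Fact~\ref{cmx} and monotonicity, $J_m/m\to j$ locally uniformly. Since $J_m(x)/x$ is nonincreasing and $j(x)=o(x)$ as $x\to\infty$, we have
\[
J_m(x)=mj(x)+o(m)(1+x)
\]
uniformly in $x$. It remains to compare $I(T_\theta)$ with $\sum_hJ_m(\theta_h^2)$.

\emph{Independent factors.} Let $w_{hk}$ be independent uniform unit vectors. Put $W_h=w_{h1}\circ\dots\circ w_{hK}$ and $\widetilde T=\sqrt m\sum_h\theta_hW_h$. Applying Gram--Schmidt in each mode produces Haar factors with $\E\ip{u_{hk}}{w_{hk}}\ge1-r/m$. Cross terms vanish by sign symmetry, so $\E\norm{T_\theta-\widetilde T}^2\le2Kr\norm\theta^2$.

Split $Z$ into independent parts of variances $1-\epsilon$ and $\epsilon$, and add them to $\widetilde T$ and $T_\theta-\widetilde T$, respectively. Data processing and concavity give
\[
I(T_\theta)\le\frac{I(\widetilde T)}{1-\epsilon}+\frac{\E\norm{T_\theta-\widetilde T}^2}{2\epsilon}.
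\]
The same holds with the two tensors exchanged. Taking $\epsilon=\sqrt{r/m}$ shows that $I(T_\theta)-I(\widetilde T)=o(m)\norm\theta^2$.

\emph{One term at a time.} Put $Y_h=\sqrt m\sum_{i\ge h}\theta_iW_i+Z$. The chain rule gives $I(\widetilde T)=\sum_hI(W_h;Y_h)$, and data processing gives $I(W_h;Y_h)\le J_m(\theta_h^2)$.

For the reverse bound, let $b=\sqrt m\,\theta_h$, and let $W'=w_1'\circ\dots\circ w_K'$ be an independent copy of $W_h$. The variational formula for relative entropy gives
\begin{equation}\label{dv}
I(W_h;Y_h)\ge b^2-\E\log\E_{W'}e^{b\ip{Y_h}{W'}}.
\end{equation}
Let $\Pi_k$ project onto the span of $w_{1k},\dots,w_{rk}$. Let $\omega\ge1$ be the product over $k$ of the spectral norms of $[w_{1k},\dots,w_{rk}]$. The standard Gaussian matrix norm bound gives $\E\omega=1+o(1)$.

Take an $(r/m)$-net of the unit sphere of each span, and let $\mathcal V$ be the set of outer products of net points. We can arrange that $\log|\mathcal V|\le Kr\log(3m/r)=o(m)$. Since $\theta_i\le\theta_h$ for $i\ge h$, H\"older's inequality gives
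\[
\ip{Y_h-Z}{W'}\le b\,\omega\prod_k\norm{\Pi_kw_k'}\le b\Bigl(\max_{V\in\mathcal V}\ip V{W'}+\frac{Kr}m+\omega-1\Bigr).
\]
The expectation in \eqref{dv} is therefore at most
\[
o(1)b^2+\log|\mathcal V|+\E\max_{V\in\mathcal V}\log\E_{W'}e^{b\ip{bV+Z}{W'}}.
\]
The net is independent of $Z$. Each function in the maximum is $b$-Lipschitz in $Z$ and has mean $b^2-J_m(\theta_h^2)$. The expected maximum exceeds this mean by at most $b\sqrt{2\log|\mathcal V|}$. Hence $I(W_h;Y_h)\ge J_m(\theta_h^2)-o(m)(1+\theta_h^2)$. Summing over $h$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{two}]
In both parts, $t\le2\beta m$.

\emph{Step 1: inner products of likelihood ratios.} Let $p_y(a)=\E_gs(y(a+\sqrt Lg))$, with $g$ standard normal. Let $\rho=\ip\Delta{\Delta'}/L$. Then $\E_{\mathbb Q}\Lambda_\Delta\Lambda_{\Delta'}=S(\rho):=(1+\kappa(\rho))^n$, where
\[
\kappa(\rho)=\E_a\frac{\operatorname{Cov}\bigl(s(a+\ip\Delta X),\,s(a+\ip{\Delta'}X)\mid a\bigr)}{p_1(a)p_{-1}(a)}.
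\]
The Hermite expansion shows that $\kappa$ is a power series with nonnegative coefficients and no constant term. The Gaussian Poincar\'e inequality, the bound $s'^2\le s(1-s)/4$ and Jensen's inequality give $\kappa(1)\le L/4$. Hence $S(\rho)=\sum_jS_j\rho^j$, with $S_0=1$, $S_j\ge0$ and $S(|\rho|)\le e^{t|\rho|}$. It follows that
\begin{equation}\label{series}
\sum_{j\ge i}S_j|\rho|^j\le e\,(1+t)^i|\rho|^ie^{t|\rho|}.
\end{equation}
For $|\rho|\le1/(1+t)$, compare term by term with $S(1/(1+t))\le e$. For larger $|\rho|$, the bound is immediate.

\emph{Step 2: small overlaps.} Draw $\Delta,\Delta'$ independently from the prior defining $M$. Let $\rho_*$ be a coordinate of a uniform unit vector in dimension $N=(m')^K$. Both $\rho$ and $\rho_*$ are symmetric with variance $1/N$. By rotation invariance,
\begin{equation}\label{star}
\ip M{M_*}=\norm{M_*}^2=\E S(\rho_*)\ge1+S_2/N.
\end{equation}
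The quantity $|\rho|$ is at most twice the largest of four absolute inner products between unit rank-one terms. Each is a product of $K$ independent spherical coordinates. Therefore
\begin{equation}\label{tail}
\E\rho^8\le Cm^{-4K},\qquad\bbP(|\rho|>u)\le8K\exp\bigl(-\tfrac m4(u/2)^{2/K}\bigr).
\end{equation}
Since $2/K<1$, we can choose $\delta$ so that $\bbP(t|\rho|>w)\le8Ke^{-3w}$ for $0\le w\le\delta m$. The symmetric event $\mathcal S=\{t|\rho|\le\delta m\}$ then satisfies $\E[e^{2t|\rho|};\mathcal S]\le C$. Using \eqref{series} with $i=4$, \eqref{star} and Cauchy--Schwarz, we obtain
\begin{equation}\label{small}
\E[S(\rho);\mathcal S]-\norm{M_*}^2\le Cm^{4-2K}.
\end{equation}
The variable $\rho_*$ is sub-Gaussian with variance proxy $1/N$, and $t^2/N\le C$. Thus \eqref{series} with $i=2$ gives
\begin{equation}\label{dust}
\norm{M_*-1}^2\le Cm^{2-K}.
\end{equation}

If $t\le\delta m$, then $\mathcal S$ always holds, and the left side of \eqref{small} is $\norm{M-M_*}^2$. Also, \eqref{tail} gives $\bbP(|\rho|>u)\le8Ke^{-mu/8}$. For small enough $\delta$, this implies $\norm{M-1}^2\le\E e^{t|\rho|}-1\le1$. This proves (a). Together with \eqref{dust}, it proves (b) when $t\le\delta m$.

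From now on, assume the hypotheses of (b) and $t>\delta m$. Constants $c$ in exponents may depend on $\eta$. Write $P_\Delta$ for the law of the sample given $\Delta$.

\emph{Step 3: Gaussian approximation.} Put $T=\sqrt n\,\Delta/2$ and $T'=\sqrt n\,\Delta'/2$, so that $\ip T{T'}=t\rho$. For one sample, put $u=\ip{\Delta'}X$ and $\bar a=|a|\wedge1$. Define
\[
\xi=\log\frac{s(y(a+u))}{p_y(a)}-\frac{yu}2+\frac L8 .
\]
With $Y$ as in \eqref{Y}, we have $\log\Lambda_{\Delta'}=\ip Y{T'}-t/2+\sum_i\xi_i$.

Since $|s''(ya)|\le\bar a\,s(ya)$ and $|s'''(z+w)|\le s(z)e^{|w|}$, Taylor's theorem gives $\log(p_y(a)/s(ya))=O(\bar aL+L^{3/2})$. Expanding $\log s$ as well yields
\[
\xi=-\frac u2\tanh\frac a2+\frac{L-u^2}8+O\bigl(\bar a(u^2+L)+|u|^3+L^{3/2}\bigr).
\]
As $\log s$ is $1$-Lipschitz, both $|\xi|$ and the absolute one-sample log-likelihood ratio are at most $2|u|+CL$.

These estimates are uniform in $y$. Moreover, $u\sim\mathcal N(0,L)$ is independent of $a$, and $\E\bar a^2\to0$. Hence $\E\xi=o(L)$ and $\E\xi^2e^{q|\xi|}=o(L)$ for each fixed $q>0$. Since $nL=O(m)$, we obtain, uniformly in $\Delta,\Delta'$,
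\begin{equation}\label{xi}
\E_{P_\Delta}\exp\Bigl(q\sum_i\xi_i\Bigr)\le e^{o(m)}.
\end{equation}

Under $\mathbb Q$, the one-sample likelihood ratio minus one has third absolute moment $O(L^{3/2})$. Expanding a product of three such ratios about one gives
\begin{equation}\label{third}
\E_{P_\Delta}M_*^2\le\E\exp\bigl(t(|\rho_1|+|\rho_2|+|\rho_3|)+CnL^{3/2}\bigr)=e^{o(m)}.
\end{equation}
Here the three pairwise overlaps $\rho_i$ each have the law of $\rho_*$, and the last step uses H\"older's inequality.

\emph{Step 4: large overlaps.} Define $W_\Delta=\E_{\Delta'}[\Lambda_{\Delta'}\one\{|\ip T{T'}|>\delta m\}]$. We claim that
\begin{equation}\label{large}
P_\Delta(W_\Delta>e^{-cm})\le e^{-cm}.
\end{equation}
Choose $\gamma>0$ with $(1+2\gamma)^2(1-\eta)<1$, and put $\epsilon=\gamma\delta/4$. Choose $p>1$ with $(p-1)\beta\le\epsilon$, and let $q=p/(p-1)$.

By \eqref{Y} and $t>\delta m$, we have $Y=zT+Z$ with $|z|\le1+\gamma$, except with probability $e^{-cm}$. Put $Y_\pm=\pm(1+2\gamma)T+Z$. On this event, $|\ip T{T'}|>\delta m$ implies
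\[
\ip Y{T'}\le\max_\pm\ip{Y_\pm}{T'}-4\epsilon m.
\]
Let $F(\cdot)=\log\E_{T'}\exp(p\ip{\cdot}{T'}-p^2t/2)$. H\"older's inequality now gives
\[
W_\Delta\le e^{-4\epsilon m+(p-1)t/2}\bigl(e^{F(Y_+)}+e^{F(Y_-)}\bigr)^{1/p}\Bigl(\E_{\Delta'}e^{q\sum_i\xi_i}\Bigr)^{1/q}.
\]
The squared weights of $(1+2\gamma)T$ are eventually below $\beta m'$. By \eqref{gibbs} and Lemma~\ref{add} with rank two, $\E F(Y_\pm)\le o(m)$. Gaussian concentration gives $F(Y_\pm)\le\epsilon m$ except with probability $e^{-cm}$. By \eqref{xi} and Markov's inequality, the last factor is at most $e^{\epsilon m}$ except with probability $e^{-cm}$. Finally, $(p-1)t/2\le\epsilon m$. Outside these events $W_\Delta\le2e^{-\epsilon m}$, which proves \eqref{large}.

\emph{Step 5: truncation.} Let $\widetilde M=\E_\Delta[\Lambda_\Delta\one\{W_\Delta\le e^{-cm}\}]$. By \eqref{large}, $\norm{M-\widetilde M}_1\le e^{-cm}$. Splitting pairs according to $\mathcal S$ gives
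\[
\norm{\widetilde M}^2\le\E[S(\rho);\mathcal S]+e^{-cm}.
\]
By \eqref{star}, \eqref{third}, \eqref{large} and Cauchy--Schwarz,
\[
\ip{\widetilde M}{M_*}\ge\norm{M_*}^2-e^{-cm/2+o(m)}.
\]
With \eqref{small}, these bounds give $\norm{\widetilde M-M_*}^2\le Cm^{4-2K}$ for large $m$. The first claim of (b) follows, and \eqref{dust} gives the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{invert}]
We first describe $g=2f'$, which vanishes below $\beta$. The derivative in $q$ of $xq^K-K\varphi(q)$ has the sign of $xq^{K-2}(1-q)-1$. The function $q^{K-2}(1-q)$ is unimodal, with maximum at $q_0=(K-2)/(K-1)$. For $x\ge\beta$, the objective is negative for small $q>0$ and later reaches a nonnegative value. Its positive maximizer is therefore the root $q(x)>q_0$ of $xq^{K-2}(1-q)=1$. For $x>\beta$ we have $g(x)=q(x)^K$.

Thus $g$ jumps at $\beta$ to some $g_0>0$, and $g(\beta e^y)=g_0+\int_0^yk$ for $y>0$, where
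\[
k(y)=\frac{Kq^K(1-q)}{(K-1)(q-q_0)},\qquad q=q(\beta e^y).
\]
The logarithmic derivative of this expression in $q$ is
\[
\frac Kq-\frac1{1-q}-\frac1{q-q_0}\le\frac K{q_0}-\frac4{1-q_0}<0.
\]
Hence $k$ is bounded, smooth, integrable, and decreases to zero.

Now take any subsequence of the given vectors. Along a further subsequence, the empirical laws of $\theta_h^2$ and $\theta_h'^2$ converge weakly to laws $\nu,\nu'$ with finite means, and $(\norm\theta^2-\norm{\theta'}^2)/r$ converges. Since $f(x)-x/2=o(x)$, the hypothesis gives
\[
\int f(ux)\,(\nu-\nu')(dx)=c_1u,\qquad 0<u\le1,
\]
for some real $c_1$. Let $\pi(dx)=x(\nu-\nu')(dx)$, which is a finite signed measure. Differentiating gives $\int g(ux)\,\pi(dx)=2c_1$ for almost every $u$. Letting $u\to0$ shows that $c_1=0$.

Put $H(z)=\pi((\beta e^z,\infty))$. This function is bounded and tends to zero at infinity. With $u=e^{-z}$, the last identity becomes
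\[
g_0H(z)+\int_0^\infty k(y)H(z+y)\,dy=0.
\]
The integral is continuous in $z$, and $H$ is right-continuous. So the equation holds for all $z\ge0$, and $H$ is continuous. Writing the integral as $\int_z^\infty k(w-z)H(w)\,dw$ and differentiating, we get
\[
H'(z)=\frac{k(0)}{g_0}\bigl(H(z)-\E H(z+V)\bigr),
\]
where $V>0$ has density $-k'/k(0)$. Since $H$ is bounded, integration gives $H(z)=\E H(z+V+V')$, with $V'$ an independent exponential variable of rate $k(0)/g_0$. Iterating this identity sends the argument to infinity almost surely. Therefore $H=0$ on $[0,\infty)$.

It follows that $\nu=\nu'$ on $(\beta,\infty)$. The sorted step functions of $\theta\vee\sqrt\beta$ and $\theta'\vee\sqrt\beta$ then converge almost everywhere to the same quantile function. Their difference is bounded by $A$, so it tends to zero in $L^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{radius}]
Let $w(z)=1$ for $z\le E$, and $w(z)=\frac12\sqrt{E/z}$ for $z>E$. Put $p_*=4/(4+\ell)$. Then
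\[
\norm w^2=E/p_*,\qquad\int_0^zw=\min\{z,\sqrt{Ez}\}.
\]
For $x\in\mathcal M_E$, the bound $x\le1$ and Cauchy--Schwarz give $\int_0^zx\le\int_0^zw$. Since $x$ is a nonnegative mixture of indicators $\one_{[0,z]}$, it follows that $\norm x^2\le\ip xw$. This is a truncated form of the classical comparison between the $L^2$ norm and the Lorentz $L^{2,1}$ norm. For $p\ge0$, it gives
\[
\norm{x-pw}^2\le(1-2p)\norm x^2+p^2E/p_*.
\]
Part (a) follows with $w_1=p_*w$ and $w_0=(p_*\wedge\frac12)w$.

For (b), give $\zeta$ an atom of mass $p_*/2$ at each of $E$ and $1$, and density $p_*/(4\zeta)$ between them. The total mass is $p_*(1+\ell/4)=1$. For $E<z<1$,
\[
\E x_\zeta(z)=\frac{p_*\sqrt E}2+\int_z^1\sqrt{\frac E\zeta}\,\frac{p_*}{4\zeta}\,d\zeta=p_*w(z).
\]
For $z<E$ the mean is $p_*$. The variance is therefore $E-p_*^2\norm w^2=\psi_1(E)$. If $\ell\ge4$, this also equals $\psi_0(E)$. If $\ell<4$, use this law with probability $1/(2p_*)$, and the zero function otherwise. The mean is then $w/2$, and the variance is $E/(2p_*)-E/(4p_*)=\psi_0(E)$.
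\end{IEEEproof}

\end{document}
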